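# Exact Offline Elimination for Bandits on Unit Interval Graphs with Sparsely Missing Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a bandit problem whose arms form a unit interval graph, the arms that can be optimal are easy to find when every similarity relation is revealed, and NP-hard to find when some are missing. We ask which patterns of missing relations cause the difficulty. If the graph of unknown pairs contains no subdivided $t$-clique, the candidate set of $K$ arms is computed exactly in time $K^{O(t^5)}$. This covers forests, planar graphs, and graphs of bounded degree or treewidth, with no assumption on the mean rewards and no randomness in what is revealed. Under the Exponential Time Hypothesis the exponent cannot be $o(t)$. The problem remains NP-complete when the unknown pairs form a 5-degenerate graph. If each arm has at most $d$ unknown relations, time $2^{O(d\log d)}K^{O(1)}$ suffices. The same results hold for the unit interval sandwich problem.

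**Index Terms**—Multi-armed bandits, unit interval graph, side information, graph sandwich problem, topological minor.

## 1 Introduction

A learner facing many actions benefits from discarding some of them before the first trial. Xu, Vakili, Zhao and Swami [1] showed that this is possible from side information that never says which of two arms is better. The learner is told only that certain pairs of mean rewards are closer than a threshold and that certain other pairs are not. The arms that can still be optimal form the *candidate set*.

Two settings are treated in [1]. When all pairs are revealed, breadth-first search on the resulting unit interval graph (UIG) finds the candidate set. For general partial information, the membership problem LEFTANCHOR is NP-complete. A local elimination rule is used instead, with guarantees when pairs are revealed at random and every equivalence class of arms is large.

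This leaves the case of a table of relations that is nearly complete but has gaps in arbitrary places. There the local rule can fail entirely: with two unknown relations per arm, it may keep all $K$ arms when at most four are candidates (Sec. 5.2). We ask whether such instances are really hard, and more generally what the unknown pairs must look like for hardness to arise.

### 1.1 Main Results

Let $U$ be the graph of pairs whose relation is not revealed. A *subdivided $t$-clique* consists of $t$ nodes joined pairwise by internally disjoint paths. Our results are as follows.

| Unknown graph $U$ | Finding the candidate set |
|---|---|
| Maximum degree $d$ | Time $2^{O(d\log d)}K^{O(1)}$ (Theorem 3) |
| No subdivided $t$-clique | Time $K^{O(t^5)}$ (Theorem 1), and W[1]-hard in $t$ (Theorem 2) |
| 5-degenerate, in a class of bounded expansion | Membership is NP-complete (Theorem 2) |

The main result is Theorem 1. It gives a polynomial algorithm on every class of unknown graphs that is closed under topological minors, other than the class of all graphs.

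Sparsity of $U$ means that the graph of constraints is almost complete, so it has no small separators to decompose along. Our algorithm sweeps the real line in unit steps. Each step can contain a linear number of arms, and the earlier steps impose a partial order on them. We prove that only polynomially many such orders occur.

The proof plays two facts against each other. An arm can be placed in substantially different ways only if it is unknown to almost all arms in some unit window. A constraint can be carried over a long distance only along paths of unknown pairs. Many such arms together with many disjoint such paths would form a subdivided clique.

### 1.2 Related Work

Deciding whether partial side information is consistent is the UIG sandwich problem, which is NP-complete [2]. The known tractable cases closest to ours are of two kinds.

The first kind restricts the solution. Kaplan and Shamir [3] solve the problem when the UIG must have bounded clique size, and they treat bounded-degree interval sandwiches in [4]. In bandit terms, each arm is then similar to boundedly many others. We allow arbitrary cliques.

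The second kind requires the unknown pairs to form complete blocks. They form one clique for probe proper interval graphs [5], and a complete multipartite graph for the sunflower unit interval graphs of Rutter, Strash, Stumpf and Vollmer [6]. These results do not cover scattered gaps. We know of no earlier polynomial algorithm even when $U$ is a matching. For a related ordering problem on signed graphs, Cygan et al. [7] likewise find that complete instances are easy and general ones are hard.

Several of our tools have precedents. Describing unit interval models by difference constraints is classical [8]. Splitting positions into integer and fractional parts resembles exact algorithms for bandwidth [9]. The use of small cuts in Theorem 3 is in the spirit of [3]. The tracks in our hardness proof are the chains and bars of [6].

## 2 Side Information and the Unknown Graph

### 2.1 Problem Formulation

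Let $V$ be a set of $K$ arms. The pairs of arms are partitioned into *similar* pairs $S$, *dissimilar* pairs $D$, and *unknown* pairs $U$. We regard each of these as a graph on $V$, and call the pairs in $S\cup D$ *revealed*. For $E\in\{S,D\}$, the set of $E$-neighbors of arms in $X$ is $N_E(X)$.

Rescale the means so that the similarity threshold $\epsilon$ is $1$. A *model* of $A\subseteq V$ is a map $x:A\to\mathbb R$ such that, for $u,v\in A$,

$$|x_u-x_v|<1\ \text{ if } uv\in S,\qquad |x_u-x_v|\ge 1\ \text{ if } uv\in D.$$

The side information is *consistent* if $V$ has a model. The candidate set $\mathcal B$ consists of the arms that are rightmost in some model of $V$. By reflection, these are also the arms that are leftmost in some model.

We will often use the following consequence of the triangle inequality.

**Same-side rule.** *If $v$ and $v'$ are both dissimilar to $u$ and are within distance two in the graph $S$, then every model places them on the same side of $u$.*

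**Lemma 1.** *Add a new arm that is similar to $i$ and dissimilar to every other arm. Then $i\in\mathcal B$ if and only if the enlarged instance is consistent.*

*Proof:* See Appendix A. ∎

The new arm is isolated in $U$, so our algorithms need only test consistency. Components of $S$ can be placed far apart and tested separately. In the algorithms we therefore assume that $S$ is connected.

### 2.2 Layerings

**Definition 1 (Layering).** A *layering* of $A$ is a map $\ell:A\to\mathbb Z$ with $|\ell(u)-\ell(v)|\le1$ on similar pairs and $\ell(u)\ne\ell(v)$ on dissimilar pairs. Its *layers* are $L_k=\ell^{-1}(k)$, and its *prefixes* are $A_k=\bigcup_{j\le k}L_j$. Its *orientation* records which end of each dissimilar pair is higher.

**Definition 2 (Valid Layering).** The digraph $H_\ell$ has node set $A$. For $u\in L_k$ and $v\in L_{k+1}$, it has the arc $u\to v$ if $uv\in D$, and the arc $v\to u$ if $uv\in S$. The layering is *valid* if $H_\ell$ is acyclic.

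Thus two arms in consecutive layers form an unknown pair exactly when no arc joins them.

**Lemma 2.**

*(a) A set $A$ has a model if and only if it has a valid layering. If $\ell$ is valid and $f:A\to(0,1)$ is injective and increases along arcs, then $\ell+f$ is a model.*

*(b) Let $\ell,\ell'$ be layerings of $A$ with the same orientation. A directed walk in $H_\ell$ whose ends have the same value of $\ell'-\ell$ is also a directed walk in $H_{\ell'}$. In particular, $\ell$ is valid if and only if $\ell'$ is.*

*Proof:* See Appendix A. ∎

## 3 Unknown Graphs Without Large Subdivided Cliques

**Theorem 1.** *Let $t\ge3$, and suppose that $U$ contains no subdivided $t$-clique. Then consistency can be decided, and $\mathcal B$ can be computed, in time $K^{O(t^5)}$.*

**Remark 1.** One can take $t=3$ for forests, $t=5$ for planar graphs, and $t=d+2$ for maximum degree or treewidth $d\ge1$. Allowing $a$ further arms with arbitrary unknown relations increases $t$ by at most $a$.

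We assume the hypothesis of Theorem 1 throughout this section. The algorithm has two steps.

### 3.1 Listing the Prefixes

Valid layerings can have exponentially many prefixes, even with complete side information. The first step finds a short list that suffices for one of them.

**Proposition 1.** *In time $K^{O(t^2)}$ one can construct a family $\mathcal F$ of subsets of $V$ with the following property. If the side information is consistent, then some valid layering of $V$, with nonempty layers $L_0,\dots,L_N$, has all its prefixes in $\mathcal F$.*

*Proof:* See Appendix B. ∎

### 3.2 Sweeping the Layers

Call a valid layering of $A\subseteq V$ *listed* if its layers $L_0,\dots,L_N$ are nonempty and its prefixes belong to $\mathcal F$. Its *state* is $(A,L,P)$, where $L=L_N$ and

$$P=\{(u,v)\in L\times L:\ v\text{ is reachable from }u\text{ in }H_\ell\}.$$

Paths of length zero are allowed.

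> **Layer Sweep**
>
> **Initialization:** Store $(A,A,\mathrm{identity})$ for each nonempty $A\in\mathcal F$ that contains no dissimilar pair.
>
> **For** each stored state $(A,L,P)$, in order of increasing $|A|$, and each $A'\in\mathcal F$ with $A'\supsetneq A$:
> 1. Put $L'=A'\setminus A$. Skip $A'$ if $L'$ contains a dissimilar pair, or if a similar pair joins $L'$ to $A\setminus L$.
> 2. Form the digraph on $L\cup L'$ consisting of the off-diagonal pairs of $P$ and the arcs of Definition 2 between $L$ and $L'$.
> 3. If it is acyclic, store $(A',L',P')$, where $P'$ is its reachability relation on $L'$. Discard duplicates.
>
> **Output:** "Consistent" if and only if some stored state has $A=V$.

A new layer has arcs only to and from the previous top layer. By induction, the stored states are therefore exactly the states of listed layerings. Lemma 2(a) and Proposition 1 show that the output is correct.

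### 3.3 Polynomial Complexity

The following bound is the core of the paper.

**Proposition 2.** *For fixed $A$ and $L$, the listed layerings of $A$ with top layer $L$ produce at most $K^{O(t^5)}$ different relations $P$.*

*Proof:* See Appendix C. ∎

*Proof of Theorem 1:* There are at most $(|\mathcal F|+1)^2$ choices of $(A,L)$. By Proposition 2, the sweep stores $K^{O(t^5)}$ states. Each has at most $|\mathcal F|$ extensions, which are tested in polynomial time. Applying Lemma 1 to each arm gives $\mathcal B$. ∎

**Corollary 1.** *Restrict $U$ to a class of graphs closed under topological minors. Then LEFTANCHOR is NP-complete if the class contains all graphs, and is solvable in polynomial time otherwise.*

*Proof:* The first case is [1, Theorem 4]. If the class omits a graph with at most $t$ nodes, then no member contains a subdivided $t$-clique. ∎

## 4 Limits of Efficient Elimination

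Two natural strengthenings of Theorem 1 fail. The hypothesis cannot be weakened to bounded degeneracy or bounded expansion, and the exponent must grow with $t$. Recall that a graph is $d$-*degenerate* if every subgraph has a node of degree at most $d$.

**Theorem 2.** *The following hold even if a model of the side information is supplied with the input.*

*(a) LEFTANCHOR is NP-complete for a class of unknown graphs that are 5-degenerate and have bounded expansion.*

*(b) LEFTANCHOR is W[1]-hard when parameterized by the pathwidth of $U$. Under the Exponential Time Hypothesis (ETH), the running time in Theorem 1 cannot be replaced by $g(t)K^{o(t)}$ for any computable $g$.*

*Proof:* See Appendix D. ∎

**Remark 2.** By Lemma 1, both lower bounds carry over to the UIG sandwich problem with the same restrictions on the optional edges.

## 5 Extensions

### 5.1 A Fixed Exponent for Bounded Degree

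Theorem 2(b) relies on arms with many unknown relations. Without such arms, the exponent is an absolute constant.

**Theorem 3.** *If every arm belongs to at most $d$ unknown pairs, where $d\ge2$, then consistency can be decided and $\mathcal B$ can be computed in time $2^{O(d\log d)}K^{O(1)}$.*

*Proof:* See Appendix E. ∎

### 5.2 Consequences for Regret

Suppose that rewards are 1-sub-Gaussian, and let $\Delta_i$ be the gap of arm $i$. The set $\mathcal B$ contains every optimal arm. By the standard bound [10, Theorem 7.1], running UCB on $\mathcal B$ gives regret

$$R(T)\le\sum_{i\in\mathcal B:\ \Delta_i>0}\Big(\frac{16\log T}{\Delta_i}+3\Delta_i\Big).\tag{1}$$

For fixed $t$ or $d$, Theorems 1 and 3 make this a polynomial-time policy.

For an example, take $\mu_i=0.6\,\epsilon i$ for $1\le i\le K$, and hide exactly the pairs $(i,i+2)$. Consecutive arms are similar, arms at least three apart are dissimilar, and $U$ consists of two paths.

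The rule of [1] removes an arm that is similar to two mutually dissimilar arms, so here it removes nothing. The exploration values of their policy LSDT-PSI form a fractional dominating set of a path, and so sum to at least $K/3$. For fixed $\epsilon$ and tuning parameter, its first epoch alone costs $\Omega(K\log T)$ when $T$ is large.

On the other hand, $\mathcal B\subseteq\{1,2,K-1,K\}$. Suppose that an arm $3\le i\le K-2$ is leftmost, and by symmetry that $x_{i-1}\le x_{i+1}$. Then

$$x_{i+1}-1<x_i\le x_{i-2}<x_{i-1}+1\le x_{i+1}+1,$$

which contradicts the dissimilarity of $i-2$ and $i+1$. The coefficient of $\log T$ in (1) is therefore at most $80/\epsilon$ for every $K$.

## 6 Conclusion

Exact offline elimination is hard only when the unrevealed pairs contain large subdivided cliques. It takes polynomial time whenever a fixed one is excluded, and it is fixed-parameter tractable in the number of unknown relations per arm.

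The exponent in Theorem 1 is large, and its optimal growth lies between $t$ and $t^5$ under ETH. Degeneracies two to four remain undecided. We have also not shown that (1) is order optimal, since aggregating observations across similar candidates may reduce the regret further.

## Appendix A: Proofs of Lemmas 1 and 2

Stretching a model slightly makes every constraint strict. A small perturbation then makes it *generic*, meaning that its fractional parts are distinct and nonzero. A given leftmost arm can be made uniquely leftmost in the process.

**Lemma 1.** Call the new arm $z$. If $i$ is uniquely leftmost, put $x_z=x_i-1+\delta$ for small $\delta>0$.

Conversely, take a model of the enlarged instance, reflected so that $x_z\le x_i$. Every arm other than $z,i$ lies in $(-\infty,x_z-1]$ or in $[x_z+1,\infty)$. The second group is to the right of $i$. No similar pair joins the first group to the remaining arms, so that group can be translated far to the right. After $z$ is deleted, $i$ is leftmost. ∎

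**Lemma 2(a).** The integer parts of a generic model form a layering. Its fractional parts increase along every arc, so the layering is valid.

Conversely, let $x=\ell+f$. Arms in one layer are at distance less than $1$, and arms two or more layers apart are at distance greater than $1$. For $u\in L_k$ and $v\in L_{k+1}$, the distance is $1+f(v)-f(u)$. If the pair is revealed, its arc puts this number on the required side of $1$. ∎

**Lemma 2(b).** Along an arc of $H_\ell$ that comes from $D$, the value of $\ell$ rises by one and $\ell'$ rises by at least one. Along an arc from $S$, the value of $\ell$ falls by one and $\ell'$ falls by at most one. Hence $\ell'-\ell$ never decreases along arcs.

It is therefore constant on the given walk, and every arc of the walk belongs to $H_{\ell'}$. Applying this to cycles, in both directions, gives the last claim. ∎

## Appendix B: Proof of Proposition 1

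In Appendices B and C, put $s=\binom t2$. A complete bipartite graph with $s$ nodes on each side contains a subdivided $t$-clique. Hence:

$$\text{given any $s$ arms, fewer than $s$ arms are unknown to all of them.}\tag{2}$$

**Lemma 3.** *In a valid layering, let $X\subseteq L_k$, $k'=k\pm1$ and $E\in\{S,D\}$. There is $X'\subseteq X$ with $|X'|<2s$ and $N_E(X')\cap L_{k'}=N_E(X)\cap L_{k'}$.*

*Proof:* Choose a minimal $X'=\{p_1,\dots,p_n\}$ with this neighborhood. Each $p_i$ has an $E$-neighbor $q_i\in L_{k'}$ that is not an $E$-neighbor of any other $p_j$.

All $E$-pairs between the two layers give arcs in one direction, and revealed pairs of the other type give arcs in the opposite direction. Suppose that $p_i\to q_i$, the other case being symmetric. Take $f$ as in Lemma 2(a), and number the arms so that $f(p_1)<\dots<f(p_n)$.

For $i<j$ we have $f(p_i)<f(p_j)<f(q_j)$, so there is no arc $q_j\to p_i$. There is no arc $p_i\to q_j$ by the choice of $q_j$. Thus $p_iq_j\in U$. If $n\ge2s$, the arms $p_1,\dots,p_s$ and $q_{s+1},\dots,q_{2s}$ contradict (2). ∎

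**Choosing a layering.** Fix an arm $\rho$ and the orientation of some valid layering of $V$. Among layerings with this orientation and $\ell(\rho)=0$, maximize $\sum_v\ell(v)$. The maximum exists because $S$ is connected, and the maximizer is valid by Lemma 2(b).

Every $v\in L_k\setminus\{\rho\}$ has an $S$-neighbor in $L_{k-1}$ or a $D$-neighbor in $L_{k+1}$. Otherwise $v$ could be raised by one without changing the orientation. By connectivity the nonempty layers are consecutive, and we renumber them from zero.

**Describing a layer.** By Lemma 3, there are sets $X_k^-\subseteq L_{k-1}$ and $X_k^+\subseteq L_{k+1}$, each of size less than $2s$, such that

$$F_k=N_S(X_k^-)\cup N_D(X_k^+)\cup(\{\rho\}\cap L_k)$$

contains $L_k$. By the definition of a layering, $F_k$ is disjoint from $L_{k+1}$.

If $|L_k|<s$, describe $L_k$ by naming its arms. Otherwise choose $X\subseteq L_k$ with $|X|=s$, and consider

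$$C=F_k\setminus\big(F_{k-1}\cup N_D(X)\big).$$

This set contains $L_k$ and misses both $L_{k-1}$ and $L_{k+1}$. An arm of $C\setminus L_k$ is thus neither similar nor dissimilar to any arm of $X$. By (2) there are fewer than $s$ such arms, and we name them too.

So $L_k$ is obtained by a fixed formula from $O(s)$ named arms. Trying all choices gives a list of $K^{O(s)}$ sets that includes every layer.

**Describing a prefix.** Each component of $S-L_k$ lies wholly below or wholly above $L_k$, and it meets $L_{k-1}$ or $L_{k+1}$. Arms of one layer that lie in different components are mutually unknown. Since $U$ has no $t$-clique, there are at most $2(t-1)$ components.

For each set $L$ on the list such that $S-L$ has at most $2(t-1)$ components, put into $\mathcal F$ all unions of $L$ with some of these components. This family contains every $A_k$ and has size $K^{O(t^2)}$. ∎

## Appendix C: Proof of Proposition 2

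Fix a listed layering $\ell$ of $A$ with layers $L_0,\dots,L_N=L$. Let $x=\ell+f$ be a model as in Lemma 2(a). We say that an arm $v$ lies in an interval when $x_v$ does.

For $0\le m\le N+1$, put $Y_m=\bigcup_{k\ge m}L_k$. An *$m$-window* is an interval $(c,c+1)$ with real $c\in[m,N]$. An arm $w\in Y_m$ is an *$m$-hub* if some $m$-window contains fewer than $2s+2t$ arms whose relation to $w$ is revealed.

The next two lemmas treat the cases of few and many hubs.

**Lemma 4.** *Suppose that there are fewer than $2t-1$ $m$-hubs, and call the other arms of $Y_m$ regular. Then every valid layering $\ell'$ of $A$ with top layer $L$ orients each dissimilar pair of regular arms as $\ell$ does.*

*Proof:* Let $u,v$ be such a pair, with $\ell(u)<\ell(v)$. The claim is immediate if $v\in L$, so assume $\ell(u)\le N-2$. Let $x'$ be a model obtained from $\ell'$ by Lemma 2(a).

Let $Q$ be the set of regular $D$-neighbors of $u$ in the interval $J=(x_u+1,N+1)$. Every open unit interval inside $J$ is an $m$-window, and no arm in it is similar to $u$. Since $u$ is regular, each such interval contains at least $2s$ arms of $Q$. In particular, $Q$ meets $L$. Moreover, any two arms $v_1,v_2$ that are consecutive in $Q$ under $x$ lie in a common open unit interval $I\subseteq J$.

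Since $v_i$ is regular, it has revealed relations with at least $s$ arms of $I$. These arms are all similar to $v_i$. An arm of $I$ whose distance from $v_i$ in $S[A]$ exceeds two is unknown to all of them. By (2), there are fewer than $s$ such arms for each $i$.

Some arm of $Q\cap I$ is therefore within distance two of both $v_1$ and $v_2$ in $S[A]$. By the same-side rule, $x'$ puts $v_1$ and $v_2$ on the same side of $u$.

It follows that $x'$ puts all of $Q$ on one side of $u$. This is the right side, because $Q$ meets the top layer $L$ of $\ell'$ and $u\notin L$. As $v\in Q$, we obtain $\ell'(v)>\ell'(u)$. ∎

**Lemma 5.** *Suppose that there are at least $2t-1$ $m$-hubs. Then some set $Z$ of $O(t^3)$ arms has the following property. Every shortest directed path in $H_\ell$ between two arms of $L$ either stays in $Y_m$ or meets $Z$.*

*Proof:* Choose distinct $m$-hubs $w_1,\dots,w_{2t-1}$ and windows $I_i=(c_i,c_i+1)$ that witness this. Write $c_i=k_i+\theta_i$ with $k_i\in\mathbb Z$ and $0\le\theta_i<1$. Let $Z_0$ consist of these hubs and, for each $i$, the arms of $I_i$ whose relation to $w_i$ is revealed. Then $|Z_0|=O(t^3)$.

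A *transversal* is a path in $U$ that takes one arm from each of $L_m,\dots,L_N$, in this order.

*Each path contains two transversals.* Let $\pi$ be a shortest directed path between two arms of $L$ that leaves $Y_m$ and avoids $Z_0$. Choose an arm $p$ of $\pi$ in $L_{m-1}$, and put $\varphi=f(p)$. For $m\le k\le N$, choose arms $a_k,b_k\in L_k$ on $\pi$, with $a_k$ before $p$ and $b_k$ after $p$. Then

$$f(a_k)<\varphi<f(b_k).\tag{3}$$

An arc $a_k\to b_{k\pm1}$ would shorten $\pi$, and the reverse arc would close a cycle. Hence these pairs are unknown. The two alternating sequences

$$\Gamma_0=(a_m,b_{m+1},a_{m+2},\dots),\qquad \Gamma_1=(b_m,a_{m+1},b_{m+2},\dots)$$

are therefore transversals.

*One transversal has neighbors among $t$ hubs.* For each $i$, designate the arm $b_{k_i}$ if $\theta_i\le\varphi$, and the arm $a_{k_i+1}$ if $\theta_i>\varphi$. In the second case $\theta_i>0$, so $k_i+1\le N$. By (3), the designated arm lies in $I_i$. It is outside $Z_0$, so it is a $U$-neighbor of $w_i$.

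Call $\{i:\theta_i\le\varphi\}$ the *type* of $\pi$. There are at most $2t$ types. For each $i$, the type determines the layer $j_i$ of the designated arm, and it determines which of $\Gamma_0,\Gamma_1$ contains that arm. For each type we can thus fix a set $W$ of $t$ indices whose designated arms lie on the same transversal.

*Few arms meet all paths of one type.* Fix a type. Call a transversal *good* if it avoids $Z_0$ and, for each $i\in W$, its arm in $L_{j_i}$ is a $U$-neighbor of $w_i$. Every path $\pi$ of this type contains all arms of some good transversal.

There cannot be $s=\binom t2$ disjoint good transversals. If there were, we could assign one to each pair $\{i,i'\}\subseteq W$ and join $w_i$ to $w_{i'}$ through it. This would give a subdivided $t$-clique in $U$.

Now direct the unknown pairs between consecutive layers of $Y_m$ upward. Delete $Z_0$ and, for each $i\in W$, the arms of $L_{j_i}$ that are not $U$-neighbors of $w_i$. The directed paths from $L_m$ to $L_N$ that remain are exactly the good transversals. By Menger's theorem, fewer than $s$ arms meet all of them.

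Adding these arms to $Z_0$, for each of the at most $2t$ types, gives $Z$. ∎

**Decomposing $P$.** Let $m$ be the least index for which there are fewer than $2t-1$ $m$-hubs. It exists because $Y_{N+1}$ is empty. If $m=0$, put $Y=A$ and $Z=\emptyset$. Otherwise put $Y=Y_{m-1}$, and take $Z$ from Lemma 5 applied to $m-1$.

Let $P_Y$ be the reachability relation on $L$ within $H_\ell[Y]$. Let $\mathrm{In}(z)$ be the set of arms of $L$ that reach $z$ in $H_\ell$, and let $\mathrm{Out}(z)$ be the set of arms of $L$ that $z$ reaches. Then

$$P=P_Y\ \cup\ \bigcup_{z\in Z}\mathrm{In}(z)\times\mathrm{Out}(z).\tag{4}$$

Arcs into $L$ come from dissimilar pairs with $L_{N-1}$, and arcs out of $L$ come from similar pairs with $L_{N-1}$. Thus

$$\mathrm{Out}(z)\setminus\{z\}=N_D(X)\cap L,\qquad \mathrm{In}(z)\setminus\{z\}=N_S(X')\cap L$$

for some $X,X'\subseteq L_{N-1}$. By Lemma 3, both sets can be taken to have size less than $2s$. So there are only $K^{O(s)}$ possibilities for the pair $(\mathrm{In}(z),\mathrm{Out}(z))$, over all layerings with top layer $L$.

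**Counting.** Associate with $\ell$ the following record:

1. the sets $Y$ and $Y_m$;
2. each $m$-hub $w$, together with the prefix $A_{\ell(w)}$;
3. the pairs $(\mathrm{In}(z),\mathrm{Out}(z))$ for $z\in Z$.

The first two items are specified by $O(t)$ arms and $O(t)$ members of $\mathcal F\cup\{\emptyset\}$. The third has $K^{O(st^3)}$ possibilities. Hence there are $K^{O(t^5)}$ records.

Suppose that $\ell$ and $\ell'$ have the same record, and consider a dissimilar pair inside $Y$.

- If one end is in $Y\setminus Y_m$, it is the lower end in both layerings, since this set is the lowest layer of $Y$ in both.
- If one end is a recorded hub, its recorded prefix determines the orientation.
- Otherwise both ends are regular, and Lemma 4 applies.

So the restrictions of $\ell$ and $\ell'$ to $Y$ have the same orientation. Since $\ell'-\ell$ is constant on $L$, Lemma 2(b) shows that they give the same $P_Y$. By (4), they give the same $P$. ∎

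## Appendix D: Proof of Theorem 2

A *threshold formula* has variables $y_1,\dots,y_n\in\{0,\dots,\nu\}$ and literals $[y_i\ge a]$ for $1\le a\le\nu$. A *positive* clause is a nonempty disjunction of at most $q$ literals. A *negative* clause is a disjunction of two negated literals. We use $q\in\{3,5\}$ and put $p=(3q-1)/2$.

Add a variable $y_0\in\{0,1\}$, and add $\neg[y_0\ge1]$ to every negative clause. Repeat entries so that every clause has length $q$. The extended formula is satisfied by $y_0=0$ and $y_1=\dots=y_n=\nu$. It has a solution with $y_0=1$ exactly when the original formula is satisfiable.

**Tracks.** Create a *rising* track $e_i$ for each variable, a *falling* track $r_{i,a}$ for each literal $[y_i\ge a]$, and one more falling track $\bot$. Order them partially as follows:

- $\bot$ precedes all other tracks;
- the tracks of variable $i$ precede those of variable $i'$ when $i<i'$;
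- $r_{i,1}\prec r_{i,2}\prec\cdots$ for each $i$.

The only incomparable pairs are $\{e_i,r_{i,a}\}$.

Let $c$ be the number of clauses. Give each clause a *block* of $2p+1$ consecutive levels, with at least $4c$ unused levels between blocks. Put the positive blocks below a level $k^*\ge1$ and the negative blocks above it. Let $N$ exceed $k^*$ and all block levels by at least two.

Create an arm $(e,k)$ for each track $e$ and level $0\le k\le N$, omitting $(\bot,0)$. Arms on one level are similar, and arms at least two levels apart are dissimilar. The pair $(e,k),(e',k+1)$ is:

- dissimilar if $e\prec e'$, or if $e=e'$ is rising;
- similar if $e'\prec e$, or if $e=e'$ is falling;
- unknown otherwise.

**Clauses.** Consider a clause whose block is $b,\dots,b+2p$ and whose $j$-th entry concerns $[y_i\ge a]$. Define

$$(g_j,g_j')=\begin{cases}\big((r_{i,a},b+3j-3),\ (e_i,b+3j-1)\big)&\text{if the clause is positive},\\ \big((e_i,b+3j-3),\ (r_{i,a},b+3j-1)\big)&\text{if it is negative}.\end{cases}$$

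Attach to $(e_0,b+p)$ an $S$-path of $p$ new arms, called a *tether*. Make its last arm $w$ dissimilar to all $g_j$ and $g_j'$. All other pairs within the tether, or between the tether and its block, are unknown. Tether arms are dissimilar to all remaining arms.

The query arm is $\rho=(r_{0,1},0)$.

**From solutions to models.** Given a solution, extend $\prec$ to a linear order in which $r_{i,a}$ precedes $e_i$ exactly when $y_i\ge a$. Choose numbers $\phi(e)\in(0,1)$ increasing in this order. For small $\eta>0$, put

$$x(e,k)=\begin{cases}k+\phi(e)&\text{if $e$ is rising},\\ k+\phi(e)-\eta k&\text{if $e$ is falling}.\end{cases}$$

This satisfies all constraints between track arms.

In each clause choose a true entry $j$, and put $x(w)=x(g_j)+1$. Since the entry is true, $x(g_j')>x(w)+1$. All other $g_{j'},g'_{j'}$ are at least two levels from $w$. The distance from $w$ to $(e_0,b+p)$ is less than $p$, so spacing the tether evenly satisfies its similar pairs. The tether lies in $(b+1,b+2p)$, so its remaining dissimilar pairs are satisfied too.

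This gives an explicit model for every input formula. If $y_0=1$, then $\rho$ is leftmost in it.

**From models to solutions.** Let $x$ be a model in which $\rho$ is leftmost, and let $u$ be a track arm on level $k$. The track arms on levels at least $k+2$ are connected in $S$ and dissimilar to $u$. They therefore lie on one side of $u$. The same holds for those on levels at most $k-2$.

An arm on level $N$ is to the right of $\rho$, and hence to the right of all levels up to $N-2$. It follows that all levels from $k+2$ on are to the right of $u$. If $k\le N-2$ and $v$ is on level $k+1$, then

$$x(v)>x(\bot,k+2)-1\ge x(u).$$

Put $f(e,k)=x(e,k)-k$. On levels below $N$, this quantity is thus nondecreasing along rising tracks and strictly decreasing along falling tracks. Also,

$$x(r_{i,a},k^*)+1\le x(r_{i,a+1},k^*+1)<x(r_{i,a+1},k^*)+1,$$

so $f(r_{i,a},k^*)$ increases with $a$. We can therefore define values $y_i$ by

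$$y_i\ge a\iff f(r_{i,a},k^*)<f(e_i,k^*).$$

Since $\rho$ is leftmost, $f(r_{0,1},0)\le f(e_0,0)$. Hence $y_0=1$.

For each clause, the tether gives

$$x(g_1)-1<x(e_0,b)\le x(e_0,b+p)-p<x(w),$$

$$x(w)<x(e_0,b+p)+p\le x(e_0,b+2p)<x(g_q')+1.$$

As $w$ is dissimilar to both $g_1$ and $g_q'$, it is to the right of $g_1$ and to the left of $g_q'$.

The arms $g_j'$ and $g_{j+1}$ are on consecutive levels, and one of them is on a falling track. They are thus within distance two in $S$, and so lie on the same side of $w$. Consequently, for some $j$, the arm $g_j$ is to the left of $w$ and $g_j'$ is to its right. This gives $f(g_j)\le f(g_j')$.

For a positive clause, following both tracks up to $k^*$ yields $f(r_{i,a},k^*)<f(e_i,k^*)$. For a negative clause, following them down to $k^*$ yields $f(e_i,k^*)<f(r_{i,a},k^*)$. In either case entry $j$ is true.

Thus $\rho\in\mathcal B$ exactly when the original formula is satisfiable.

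**Part (a).** Membership in NP is shown in [1]. Given a 3-SAT formula, replace each negated variable $\neg z$ by a new variable $\bar z$, and add the clause $\neg z\vee\neg\bar z$. The result is an equisatisfiable threshold formula with $\nu=1$, $q=3$ and $p=4$.

The unknown pairs among track arms form disjoint paths, and each track arm is unknown to at most four tether arms. Delete the track arms level by level, and then the tether arms. Each arm has degree at most five when deleted, so $U$ is 5-degenerate.

A class has bounded expansion if, for each $h$, there is a bound on the minimum degree of the graphs $F$ that occur in its members as subdivisions with paths of length at most $h$ [11]. Suppose that such an $F$ is connected and has minimum degree at least seven. Track arms have degree at most six in $U$, so every node of $F$ is a tether arm, and $F$ has at most $4c$ nodes. These nodes cannot all belong to one tether. Some path of the subdivision thus joins different blocks, which forces $h\ge4c$. The minimum degree of $F$ is therefore at most $\max\{6,h\}$.

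**Part (b).** We reduce from finding a $\kappa$-clique in a graph on $\{0,\dots,\nu\}$, where $\nu\ge1$. Use variables $y_i,\bar y_i$ for $1\le i\le\kappa$. The negative clauses

$$\neg[y_i\ge a]\vee\neg[\bar y_i\ge\nu+1-a],\qquad 1\le a\le\nu,$$

express $y_i+\bar y_i\le\nu$. For $i<j$ and each ordered pair $(a,a')$ of equal or nonadjacent nodes, add the positive clause

$$[y_i\ge a+1]\vee[\bar y_i\ge\nu+1-a]\vee[y_j\ge a'+1]\vee[\bar y_j\ge\nu+1-a'],$$

omitting literals with threshold $\nu+1$.

In any solution this clause excludes $(y_i,y_j)=(a,a')$, so the values $y_i$ form a clique. Conversely, a clique gives a solution with $\bar y_i=\nu-y_i$. Apply the construction with $q=5$ and $p=7$.

For each level $k$ in turn, and each falling arm on that level, form a bag. It contains that arm, the rising arms on levels $k-1,k,k+1$, and the tether of the block containing $k$, if any. These bags form a path decomposition of $U$, and each has at most $1+3(2\kappa+1)+7$ arms. So $U$ has pathwidth at most $6\kappa+10$ and contains no subdivided $(6\kappa+12)$-clique.

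The reduction takes polynomial time. Clique is W[1]-hard, and under ETH it has no $g(\kappa)\nu^{o(\kappa)}$ algorithm [12]. Both claims follow. ∎

## Appendix E: Proof of Theorem 3

A *cut* is a partition $(X,M,X')$ of $V$ with no similar pair between $X$ and $X'$, together with a linear order on $M$. A model of a subset of $V$ *realizes* the cut at $c$ if:

- its arms in $X$ are to the left of $c$;
- its arms in $M$ lie in $(c,c+1)$, in the given order;
- its arms in $X'$ are to the right of $c+1$.

**Listing cuts.** List the two trivial cuts $(\emptyset,\emptyset,V)$ and $(V,\emptyset,\emptyset)$. For each pair $a,b$, let $C(a,b)$ be the set of other arms that are dissimilar to neither. If $|C(a,b)|\le4d$, list all cuts with $M\subseteq C(a,b)$ for which $S-M$ has at most $2d+2$ components. This gives $2^{O(d\log d)}K^2$ cuts.

**Joining cuts.** Consider listed cuts $(X_1,M_1,X_1')$ and $(X_2,M_2,X_2')$ with $X_1\subseteq X_2$ and $X_2'\subseteq X_1'$. Put $Q=V\setminus(X_1\cup X_2')$. We search as follows for a model of $Q$ that realizes them at points $c_1\le c_2$.

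If $|Q|\le2d$, try all orders of $Q$. Otherwise, link two dissimilar pairs $uv,uv'$ inside $Q$ whenever $v,v'$ are within distance two in $S[Q]$. By the same-side rule, each connected class of linked pairs has at most two possible orientations. If there are at most $d+1$ classes, try all combinations. If there are more, give up.

Each trial is a system of strict and weak difference constraints, which is solvable in polynomial time. Draw an arrow from the first cut to the second if some trial succeeds. Accept if a sequence of arrows leads from $(\emptyset,\emptyset,V)$ to $(V,\emptyset,\emptyset)$. The running time is as claimed.

**Soundness.** Given an arrow, suppose that we have a model of $X_1\cup M_1$ that realizes its first cut. Any increasing bijection $g:\mathbb R\to\mathbb R$ with $g(z+1)=g(z)+1$ carries models to models. Choose $g$ so that the cut point and the positions of $M_1$ agree with those in the model of $Q$.

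Now take the union of the two models. The only unchecked pairs join $X_1$ to $X_1'$. They are not similar, and they are more than $1$ apart. We obtain a model of $X_2\cup M_2$ that realizes the second cut. By induction, acceptance implies consistency.

**Completeness.** Take a generic model $x$. Let $C_1,C_2,\dots$ be the maximal cliques of its UIG, from left to right. Each is a set of consecutive arms.

Suppose that $M=C_k\cap C_{k+1}$ has at most $2d$ arms. Let $a$ be the last arm of $C_k\setminus C_{k+1}$, and let $b$ be the first arm of $C_{k+1}\setminus C_k$. Then $x_b-x_a>1$, and $x$ realizes a cut with middle set $M$ at a point $c$ just to the right of $x_a$.

This cut is listed. Every arm outside $M\cup\{a,b\}$ is more than $1$ from $a$ or from $b$, so $M\subseteq C(a,b)$ and $|C(a,b)|\le4d$. Each component of $S-M$ has an arm in $(c-1,c)$ or in $(c+1,c+2)$. Arms of different components in one such interval are mutually unknown, so there are at most $2d+2$ components.

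Order these cuts from left to right, and add the trivial cuts at the two ends. We show that consecutive cuts are joined by an arrow. The corresponding set $Q$ is a union of consecutive cliques $C_k$ whose successive intersections have at least $2d+1$ arms. If $|Q|\le2d$, the order given by $x$ is tried.

Otherwise each of these cliques has at least $2d+1$ arms, and two facts follow.

1. Two arms of $Q$ at distance less than $1$ lie in one of these cliques. Each is unknown to at most $d$ of its arms, so they are within distance two in $S[Q]$.
2. Two arms of $Q$ at distance greater than $1$ have a whole intersection $C_k\cap C_{k+1}$ between them, and hence at least $2d+1$ arms.

Fix $v\in Q$, and consider its $D$-neighbors in $Q$ on one side. Any arm between two consecutive ones is unknown to $v$, so there are at most $d$ such arms. By the two facts, the dissimilar pairs on that side of $v$ all belong to one class.

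Let $v_0$ be the leftmost arm of $Q$, and let $uv$ be a dissimilar pair in $Q$ with $x_u<x_v$. Then $v_0v$ is dissimilar or unknown. In the first case, $uv$ belongs to the class of the pairs at $v_0$. The second case occurs for at most $d$ arms $v$, and each contributes at most one class.

There are therefore at most $d+1$ classes. The orientation given by $x$ is tried, and that trial succeeds. ∎
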